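# Sobolev Norm Learning Rates on Domains with Hölder Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Steinwart showed that, on a smooth domain, regularized least-squares with a Sobolev kernel estimates derivatives of the regression function at the minimax rate, however much smoother the kernel is than the target. We determine how far the assumption on the domain can be weakened. For boundaries of class $C^{0,a}$, targets of smoothness $s$, and derivatives of order $t$, there are three thresholds. The algorithm keeps its rate for all kernels only if $a=1$. In dimension at least three, it is consistent for all kernels if and only if $a\ge t/s$; below this value, a smooth kernel can make the error diverge for every vanishing sequence of regularization parameters. A different method attains the classical exponent if and only if $a\ge a^*$, for an explicit $a^*<1$, and we find the minimax rate for every $a$ up to logarithms. The proofs rest on a sharp interpolation inequality for Hölder domains and on counting the functions that nearly attain it.

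## 1 Introduction

Let $D=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from a distribution $P$ on $X\times\mathbb R$, where $X\subseteq\mathbb R^d$, and let $f_P^*$ be the regression function. The least-squares support vector machine (LS-SVM), or kernel ridge regression estimator, is
$$f_{D,\lambda}=\operatorname*{argmin}_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2 .$$
We take a reproducing kernel Hilbert space (RKHS) $H$ of Sobolev smoothness $r$ and a target of smoothness $s\le r$. The error is measured in the Sobolev norm of order $t$ on $X$.

Fischer and Steinwart [FS, Corollaries 4.1 and 4.2] proved that the squared error has order
$$n^{-\rho_0},\qquad \rho_0:=\frac{s-t}{s+d/2},$$
and that this is optimal for $s>d/2$. The rate does not depend on $r$. One may therefore choose a very smooth kernel, fit once, and differentiate the fit.

Their result assumes that $X$ has a $C^\infty$ boundary. For prediction, one does not expect thin parts of $X$ to matter, since they carry little mass. Derivatives behave differently, because a function can be small on a thin set and still have a large slope across it. We quantify this effect for boundaries of class $C^{0,a}$. The answer is governed by the *effective smoothness*
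$$p_a:=ap+(1-a)\bigl(t+\tfrac12\bigr),\qquad p\in\{r,s\}.\tag{1}$$

The squared bias of the LS-SVM is at most of order $\lambda^{s/r-t/r_a}$, and this exponent cannot be improved if $d\ge5$ or $r=s$. For every $a<1$ it is smaller than the classical exponent $(s-t)/r$, and for $r>s$ it can be negative. The minimax exponent is the smaller of $\rho_0$ and
$$\rho_1:=\frac{s_a-t}{s_a+a(d-1)/2}.$$
In particular, there are fixed domains with uniformly distributed inputs on which the rate $n^{-\rho_0}$ is attainable while the derivatives of the LS-SVM diverge.

Section 2 fixes the notation and Section 3 states the results. Section 4 specializes them to gradients, and Section 5 discusses earlier work. The proofs are in Section 6.

## 2 Preliminaries

Throughout, $d\ge2$ and $t\ge1$ are integers, $0<a\le1$, and
$$\max\{d/2,\ t+1/2\}<s\le r .$$
We write $x=(x',x_d)$, denote the norm of $H^p(\mathbb R^d)$ by $\|\cdot\|_p$, and denote the Lebesgue $L_2(U)$-norm by $\|\cdot\|_U$. The Sobolev–Slobodeckij seminorm of order $p$ on $U$ is $|\cdot|_{p,U}$. Its square is superadditive over disjoint sets. The loss is
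$$\|f\|_{W_t(X)}^2:=\sum_{|\beta|\le t}\|\partial^\beta f\|_X^2 .$$
Constants hidden in $\lesssim$ and $\asymp$ may depend on $X$, $H$, and the fixed parameters. They do not depend on $n$, $\lambda$, $P$, or any length scale.

Let $H$ be any RKHS that equals $H^r(\mathbb R^d)$ with an equivalent norm, for example that of a Matérn kernel. Thus hypotheses and targets on $X$ are restrictions of Sobolev functions on $\mathbb R^d$. On Lipschitz domains these are the Besov spaces of [FS]. On rougher domains the intrinsically defined spaces can be larger, and we do not consider them.

Equip $\mathbb R^n$ with the inner product $\frac1n\sum_i y_iy_i'$, let $S:H\to\mathbb R^n$ be the sampling operator, and put $C_D:=S^*S$. Then $f_{D,\lambda}=Ly$ with $L:=(C_D+\lambda)^{-1}S^*$. For a function $f$ we write $Lf$ for the fit to the labels $f(x_i)$. Set
$$\|f\|_D^2:=\frac1n\sum_{i=1}^n f(x_i)^2,\qquad \mathcal E_D(f):=\|f\|_D^2+\lambda\|f\|_H^2,\qquad \mathcal E_U(f):=\|f\|_U^2+\lambda\|f\|_H^2 .$$
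Expanding the quadratic objective around its minimizer gives
$$\mathcal E_D(Lf-g)\le\|f-g\|_D^2+\lambda\|g\|_H^2,\qquad g\in H.\tag{2}$$

Let $J:H\to W_t(X)$ be the restriction map. If the noise variance is at most $\sigma^2$, then
$$\mathbb E\bigl(\|f_{D,\lambda}-f_P^*\|_{W_t(X)}^2\mid x_1,\dots,x_n\bigr)\le\|Lf_P^*-f_P^*\|_{W_t(X)}^2+\frac{\sigma^2}n\|JL\|_{\rm HS}^2,\tag{3}$$
with equality if the noise variance equals $\sigma^2$. We call the two terms the squared bias and the variance. The variance is non-increasing in $\lambda$, since $\|JL\|_{\rm HS}^2=\operatorname{tr}JC_D(C_D+\lambda)^{-2}J^*$.

## 3 Main Results

For $\psi:[0,1]^{d-1}\to[0,1]$ with $|\psi(x')-\psi(z')|\le|x'-z'|_\infty^a$, let
$$X_\psi:=\{x:\ x'\in(0,1)^{d-1},\ -1<x_d<\psi(x')\}.$$
Our assumption on the domain is the following.

**(HOL)** $X$ is a finite union of images of such sets $X_\psi$ under invertible affine maps.

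Every bounded open set with $C^{0,a}$ boundary satisfies (HOL). For constants $G\ge1$ and $B,\sigma>0$, let $\mathcal P(X)$ consist of all $P$ with the following properties.

**(LEB)** The density of $\nu:=P_X$ with respect to the uniform distribution on $X$ lies in $[1/G,G]$.

**(SRC)** $f_P^*$ is the restriction of a function $f$ with $\|f\|_s\le B$.

**(VAR)** The conditional variance of $y$ given $x$ is at most $\sigma^2$.

The targets are uniformly bounded, because $s>d/2$. All our lower bounds use uniform inputs and Gaussian noise, so they also respect the moment condition of [FS].

We write
$$R_n(\lambda):=\sup_{P\in\mathcal P(X)}\mathbb E\|f_{D,\lambda}-f_P^*\|_{W_t(X)}^2$$
and, with $r_a$ from (1) and $d_a:=1+(d-1)/a$,
$$b:=\frac sr-\frac t{r_a},\qquad v_0:=\frac{t+d/2}{r},\qquad v_1:=\frac{t+a(d-1)/2}{r_a},\qquad \alpha_0:=\frac{d_a}{2r-d+d_a}.$$
Note that $d/(2r)\le\alpha_0<1$.

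**Theorem 3.1 (Learning Rates).** *Let $X$ satisfy (HOL) and let $\alpha_0<\alpha\le1$. For $n^{-1/\alpha}\le\lambda\le1$,*
$$R_n(\lambda)\lesssim\lambda^b+\frac{\lambda^{-v_0}}n+\frac{\lambda^{-v_1}\log^2(e/\lambda)}n .$$

For $a=1$ and $\lambda= n^{-r/(s+d/2)}$ this gives the rate $n^{-\rho_0}$. The next theorem shows that the deterioration for $a<1$ does occur. Put
$$\delta_d:=\frac{(5-d)_+}{2},\qquad b_d:=b+\delta_d\Bigl(\frac1r-\frac a{r_a}\Bigr),$$
so that $b_d=b$ for $d\ge5$.

**Theorem 3.2 (Lower Rates for LS-SVMs).** *Let $a<1$, $\varepsilon>0$, and $\alpha_0<\alpha\le1$. There is a domain $X=X_\psi$, independent of $n$ and $\lambda$, such that the following hold for all sufficiently large $n$.*

*(i) If $d\ge5$ or $r=s$, then for $n^{-1/\alpha}\le\lambda\le1$,*
$$R_n(\lambda)\gtrsim\lambda^{b+\varepsilon}+\frac{\lambda^{-v_0}}n+\frac{\lambda^{-v_1}}{n\log^2(e/\lambda)} .$$
*For $r=s$ one may take $\varepsilon=0$. The last two terms also bound $R_n(\lambda')$ from below for every $\lambda'<\lambda$.*

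*(ii) If $d\ge3$, then for all $0<\lambda\le1$,*
$$R_n(\lambda)\gtrsim\min\Bigl\{\lambda^{b_d+\varepsilon}+\frac{\lambda^{-v_0}}n,\ n^{t/(d+t)}\Bigr\}.$$

*(iii) For $\lambda>1$ we have $R_n(\lambda)\gtrsim1$.*

**Corollary 3.3 (Thresholds for LS-SVMs).**

*(i) Let $a<1$, and let $d\ge5$ or $r=s$. There are a domain satisfying (HOL) and a $\rho<\rho_0$ with $\inf_\lambda R_n(\lambda)\gtrsim n^{-\rho}$ for large $n$.*

*(ii) If $a\ge t/s$, then for every $r\ge s$ and every domain satisfying (HOL), a suitable sequence $(\lambda_n)$ makes $R_n(\lambda_n)$ decay polynomially.*

*(iii) Let $a<t/s$, $d\ge3$, and*
$$r>\frac{(s+\delta_d)(1-a)(t+1/2)}{t-as}.\tag{4}$$
*There is a domain satisfying (HOL) on which $\inf_\lambda R_n(\lambda)\gtrsim1$ for large $n$, and $R_n(\lambda_n)\to\infty$ whenever $\lambda_n\to0$.*

For $d\ge5$ the threshold in (4) is exact, since $b>0$ for all $r$ below it. The last theorem separates the failure of the algorithm from the difficulty of the problem.

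**Theorem 3.4 (Minimax Rates).** *For every $X$ satisfying (HOL) there is a learning method $D\mapsto f_D$ such that, for $n\ge2$,*
$$\sup_{P\in\mathcal P(X)}\mathbb E\|f_D-f_P^*\|_{W_t(X)}^2\lesssim n^{-\rho_0}+n^{-\rho_1}\log^2n .$$
*For $a<1$, on the domain of Theorem 3.2, every learning method satisfies, for large $n$,*
$$\sup_{P\in\mathcal P(X)}\mathbb E\|f_D-f_P^*\|_{W_t(X)}^2\gtrsim n^{-\rho_0}+(n\log^2n)^{-\rho_1}.$$

The method uses $X$ and $s$, but not the density of $\nu$. With $\Lambda:=\bigl(2t(s-t)-t-d/2\bigr)_+$, a direct calculation gives
$$\rho_1\ge\rho_0\iff a\ge a^*:=\frac{\Lambda}{\Lambda+s-t}.$$
Hence the classical exponent is attainable on all $C^{0,a}$ domains exactly when $a\ge a^*$. For $a>a^*$ no logarithm is lost.

**Remark 3.5 (What Remains Open).** The minimax exponent is determined for all parameters considered here, but the logarithmic factors for $a\le a^*$ are not. For the LS-SVM with $r>s$, the bias exponents do not match when $d\le4$, and for $d=2$ we prove no divergence. We also give no upper bound for $\lambda\le n^{-1/\alpha_0}$.

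## 4 Example: Estimating Gradients

Let $t=1$, $d=3$, $s=2$, and $a=1/4$. Then $\rho_0=2/7$ and $\rho_1=1/3$, and (4) reads $r>27/4$. For $r=2$ we have $b=5/13$, $v_0=5/4$, and $v_1=10/13$. The construction in Section 6.3 gives a single domain with the behavior in the right column of the table.

| Method | Smooth domain [FS] | A $C^{0,1/4}$ domain |
|---|---|---|
| Best method | $n^{-2/7}$ | $n^{-2/7}$ |
| LS-SVM with $r=2$ | $n^{-2/7}$ | $n^{-4/17}$ for the best $\lambda$ |
| LS-SVM with $r=7$ | $n^{-2/7}$ | diverges for all $\lambda_n\to0$ |

For smoother targets the minimax rate changes too. If $t=1$, $d=2$, and $s=3$, its exponent is $\min\{\frac12,\frac{1+3a}{3+4a}\}$, and $a^*=1/2$.

The divergence comes from extrapolation. The domain has thin ridges that carry slightly thicker ribs. On the ribs, a small rough target coincides with a polynomial that has a large coefficient. A smooth kernel continues this polynomial along the ridge. There the polynomial is too small for the data to contradict it, but its derivative across the ridge is large.

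## 5 Comparison

**Derivative estimation.** The exponent $\rho_0$ goes back to Stone [St]. Zhang, Li, and Lin [ZLL] extended the results of [FS] to spectral algorithms and unbounded targets; their Sobolev example again has a smooth boundary. Liu and Li [LL] studied differentiated kernel ridge estimators, and Hou and Li [HL] obtained optimal derivative rates for Hölder targets on the cube. Yang [Y] proved Sobolev norm inconsistency for kernel interpolation, whereas the divergence here is driven by the bias and is not removed by regularization. On Lipschitz domains the usual interpolation and sampling inequalities hold [NWW], so we claim no novelty for $a=1$. We know of no earlier sharp derivative rates for $a<1$.

**Irregular supports.** Gaïffas [G] found pointwise regression rates for degenerate designs. Bertin and Klutchnikoff [BK] developed a minimax theory for pointwise density estimation on complex domains, including cusps. Both concern a function value at a difficult point. Our loss is integrated, so the number of thin regions and their volume enter the rate.

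**Analytic tools.** Chandler-Wilde, Hewett, and Moiola [CHM] showed that the restriction spaces need not form an interpolation scale on a cusp. This is why the identification of power spaces with Besov spaces used in [FS] is unavailable here. Lemma 6.2 is a quantitative replacement. Its proof combines the sublevel set estimate [CCW] with the adaptive partitions of Birman and Solomyak [BS].

The competition between $v_0$ and $v_1$ resembles the threshold of Netrusov and Safarov [NS] for Weyl's law on Hölder domains. The determinant argument in Lemma 6.3 is modeled on the potential used for online ridge regression; see, for example, [JCO]. The estimator of Theorem 3.4 follows the idea of blockwise regularization [CT].

## 6 Proofs

We use the two length scales
$$h_\lambda:=\lambda^{1/(2r)},\qquad w_\lambda:=\lambda^{1/(2r_a)}\le h_\lambda,\qquad 0<\lambda\le1 .$$
By (1), $w^{2p_a}=w^{2t+1}\ell^{2p-2t-1}$ when $\ell=w^a$. Standard facts on Sobolev spaces are collected in Lemma A.1.

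### 6.1 Some Bounds on Hölder Domains

The first lemma controls a derivative on the set where it is large compared with the function.

**Lemma 6.1.** *Let $\kappa:=r-t$, $f\in H^r(\mathbb R^d)$, and $\Gamma\in H^\kappa(\mathbb R^d)$. Let $u:=\partial_v^tf$ for a unit vector $v$. For $w>0$ and $0<\ell\le1$,*
$$\int_{\{|f|<w^t|u|,\ |u|\le|\Gamma|\}}u^2\lesssim\frac w\ell\Bigl(\|\Gamma\|_0^2+\ell^{2\kappa}\|\Gamma\|_\kappa^2+\ell^{2\kappa}\|u\|_\kappa^2\Bigr).$$

*Proof.* By Fubini's and Plancherel's theorems it suffices to work on a line parallel to $v$. There $u$ and $\Gamma$ are continuous, since $\kappa>1/2$. Fix an interval $I$ of length $\ell$ and put $A:=\sup_I|\Gamma|$ and $M:=\ell^{\kappa-1/2}|u|_{\kappa,I}$.

For $N\ge1$, split $I$ into at most $2N$ intervals $I'$ with $|I'|\le\ell/N$ and $|u|_{\kappa,I'}^2\le|u|_{\kappa,I}^2/N$. By Lemma A.1, on each $I'$ the function $u$ is uniformly within $CMN^{-\kappa}$ of a polynomial $\pi$ of degree less than $\kappa$. Given $\theta>0$, choose $N\lesssim1+(M/\theta)^{1/\kappa}$ so that this error is at most $\theta/4$. On $I'$ we then have
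$$\{|u|>\theta\}\subseteq\{|\pi|>3\theta/4\}\subseteq\{|u|>\theta/2\}.$$
The middle set consists of $O(1)$ intervals. In each of them, $\{|f|\le2\theta w^t\}$ has measure $O(w)$ by Lemma A.2. Therefore
$$\int_{I\cap\{\theta<|u|\le2\theta,\ |f|<w^t|u|\}}u^2\lesssim w\theta^2\bigl(1+(M/\theta)^{1/\kappa}\bigr).$$

Since $1/\kappa<2$, summing over $\theta=A/2,A/4,\dots$ gives the bound
$$Cw\bigl(A^2+A^{2-1/\kappa}M^{1/\kappa}\bigr)\lesssim w(A^2+M^2).$$
Finally, $A^2\lesssim\ell^{-1}\|\Gamma\|_I^2+\ell^{2\kappa-1}|\Gamma|_{\kappa,I}^2$. Sum over a partition of the line into intervals $I$. ∎

Every partial derivative of order $t$ is a linear combination of derivatives $\partial_v^t$, so it is enough to bound the latter. The arguments below also apply to the orders $1,\dots,t-1$ and give smaller bounds. Moreover, the next two lemmas are stable under affine maps and finite unions. We therefore prove them for $X=X_\psi$, and we call $X_0=(0,1)^{d-1}\times(-1,0)$ the *base*.

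**Lemma 6.2 (Interpolation).** *Under (HOL), for all $0<\lambda\le1$ and $f\in H$,*
$$\|f\|_{W_t(X)}^2\lesssim w_\lambda^{-2t}\,\mathcal E_X(f)\qquad\text{and}\qquad\sup_Xf^2\lesssim\lambda^{-\alpha_0}\mathcal E_X(f).$$

*Proof.* After changing constants, we may assume that $w:=w_\lambda$ is a small power of two. Let $X^w$ be the union of the grid cubes of side $w$ contained in $X$. Up to a null set it contains the base. For $u=\partial_v^tf$, Lemma A.1 gives
$$\|u\|_{X^w}^2\lesssim w^{-2t}\bigl(\|f\|_X^2+w^{2r}\|f\|_r^2\bigr)\lesssim w^{-2t}\mathcal E_X(f).\tag{5}$$

Put $\ell:=2w^a$ and $m:=\lceil r\rceil$, and define
$$\Delta u(x):=\sum_{j=0}^m(-1)^j\binom mj u(x-j\ell e_d),\qquad U:=|u-\Delta u| .$$
By the Hölder condition, $x-j\ell e_d\in X^w$ for almost every $x\in X\setminus X_0$ and $1\le j\le m$. Hence $\|U\|_{X\setminus X_0}\lesssim\|u\|_{X^w}$.

At each point, either $|u|\le2U$, or $|u|\le w^{-t}|f|$, or the point belongs to the set in Lemma 6.1 with $\Gamma=2\Delta u$. Since $\|\Delta u\|_0\lesssim\ell^\kappa\|u\|_\kappa$, that set contributes at most
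$$Cw\ell^{2\kappa-1}\|f\|_r^2\asymp w^{-2t}\lambda\|f\|_r^2 .$$
Together with (5), this proves the first inequality.

For the second, let $\ell$ be defined by $\lambda=\ell^{2r-d+d_a}$; again we may assume it is small. We must show
$$f(x)^2\lesssim\ell^{-d_a}\|f\|_X^2+\ell^{2r-d}\|f\|_r^2 .$$
On the base this follows from Lemma A.1 and $d\le d_a$. For other $x\in X$, consider all $z$ with $\ell<z_d<2\ell$, $|z'|_\infty<\ell^{1/a}$, and $x'-mz'\in(0,1)^{d-1}$. They form a set of measure $\asymp\ell^{d_a}$, and $x-jz\in X$ for $1\le j\le m$. The Cauchy–Schwarz inequality on the Fourier side gives
$$\Bigl|\sum_{j=0}^m(-1)^j\binom mj f(x-jz)\Bigr|\lesssim\ell^{r-d/2}\|f\|_r .$$
Solve for $f(x)$, square, and average over $z$. ∎

The next lemma shows that few directions come close to equality in the first bound.

**Lemma 6.3 (Counting).** *Assume (HOL). Let $0<w\le\ell\le w^a\le1$ and $\lambda=w^{2t+1}\ell^{2r-2t-1}$. Then $\|f\|_{W_t(X)}^2\lesssim w^{-2t}\mathcal E_X(f)$ on a closed subspace of $H$ of codimension at most $Cw^a\ell^{-d}\log(e/\lambda)$.*

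*Proof.* By Lemma 6.2 we may assume that $w$ is small. Choose a power of two $y\in[2w^a,4w^a)$, and round $w$ and $\ell$ down to powers of two. Consider the slab $\Omega:=(0,1)^{d-1}\times(0,y)$ and its decreasing subsets
$$\Omega_j:=\{x\in\Omega:\ x_d+jy<\psi(x')\},\qquad -1\le j\le1/y .$$
For $j\ge0$ these are translates of the horizontal slices of $X\setminus X_0$. On $H^r(\Omega)$ define
$$A_j(g):=\|g\|_{\Omega_j}^2+\lambda\bigl(\|g\|_\Omega^2+|g|_{r,\Omega}^2\bigr).$$

Every grid cube of side $w$ that meets $\Omega_j$ lies in $\Omega_{j-1}$. Since $w^{2r}\le\lambda$, Lemma A.1 gives
$$\|g\|_{W_t(\Omega_j)}^2\lesssim w^{-2t}A_{j-1}(g),\qquad g\in H^r(\Omega).\tag{6}$$

Let $V$ consist of the functions that are orthogonal to all polynomials of degree less than $r$ on each grid cube $Q\subseteq\Omega$ of side $\ell$. Its codimension is $N\lesssim y\ell^{-d}$. For $g\in V$, rescale $Q$ to the unit cube and extend $g$ to $\mathbb R^d$. Apply Lemma 6.1 with $\Gamma=u$ and with $(w/\ell,1)$ in place of $(w,\ell)$. Scaling back gives, for every measurable $E\subseteq Q$,
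$$\|g\|_{W_t(E)}^2\lesssim w^{-2t}\|g\|_E^2+w\ell^{2r-2t-1}|g|_{r,Q}^2 .$$
Summing over $Q$ yields
$$\|g\|_{W_t(\Omega_j)}^2\lesssim w^{-2t}A_j(g),\qquad g\in V.\tag{7}$$

Now consider the forms $\bar A_j(g):=\min_{v\in V}A_j(g-v)$ on the $N$-dimensional quotient $H^r(\Omega)/V$. They are positive definite and decreasing in $j$, and $\bar A_{-1}\le(1+1/\lambda)\bar A_{1/y}$. Let $n_j$ count the eigenvalues of $\bar A_{j-1}$ relative to $\bar A_j$ that exceed $4$. All these eigenvalues are at least $1$, so
$$4^{\sum_jn_j}\le\prod_{j\ge0}\frac{\det\bar A_{j-1}}{\det\bar A_j}\le(1+1/\lambda)^N .$$

On a subspace $V_j\subseteq H^r(\Omega)$ of codimension $n_j$ we have $\bar A_{j-1}(g)\le4A_j(g)$. For $g\in V_j$, choose $v\in V$ with $A_{j-1}(g-v)\le4A_j(g)$. Then $A_j(v)\le9A_j(g)$ by the triangle inequality. Applying (6) to $g-v$ and (7) to $v$ gives $\|g\|_{W_t(\Omega_j)}^2\lesssim w^{-2t}A_j(g)$.

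Require $f(\cdot+jye_d)|_\Omega\in V_j$ for all $j\ge0$. These are $\sum_jn_j\lesssim N\log(e/\lambda)$ linear conditions. Summing over the slices, and using Lemma A.1 on the base, completes the proof. ∎

We restate these results in terms of the numbers
$$\tau_j(\lambda):=\inf_{\operatorname{codim}V<j}\ \sup_{0\ne f\in V}\frac{\|f\|_{W_t(X)}^2}{\mathcal E_X(f)}.$$
They are the squared singular values of $J(C_X+\lambda)^{-1/2}$, where $\langle C_Xf,f\rangle_H=\|f\|_X^2$. For $w\in[w_\lambda,h_\lambda]$, define $\ell(w)\in[w,w^a]$ by $\lambda=w^{2t+1}\ell(w)^{2r-2t-1}$.

**Corollary 6.4.** *For every $j\ge1$ and $0<\lambda\le1$, either $\tau_j(\lambda)\lesssim h_\lambda^{-2t}$, or there is a $w\in[w_\lambda,h_\lambda]$ with*
$$\tau_j(\lambda)\lesssim w^{-2t}\qquad\text{and}\qquad j\lesssim w^a\ell(w)^{-d}\log(e/\lambda).\tag{8}$$
*In addition, $\lambda\tau_j(\lambda)\lesssim j^{-2(r-t)/d}$, and the $j$-th eigenvalue of $C_X$ is $O(j^{-2r/d})$.*

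*Proof.* The codimension bound $N(w)$ of Lemma 6.3 is continuous and increasing in $w$. If $j>N(h_\lambda)$, the first alternative holds. If $j\le2N(w_\lambda)$, take $w=w_\lambda$ and use Lemma 6.2. Otherwise choose $w$ with $2N(w)=j$.

For the last two claims, cover $X$ by grid cubes of side $\asymp j^{-1/d}$, impose vanishing polynomial moments on each cube, and use Lemma A.1. ∎

### 6.2 Upper Rates

**Lemma 6.5.** *Assume (HOL) and (LEB), and let $\alpha_0<\alpha\le1$. For some $c>0$, with probability at least $1-Ce^{-n^c}$,*
$$\mathcal E_D(f)\asymp\mathcal E_X(f)\qquad\text{for all }f\in H\text{ and }\lambda\ge n^{-1/\alpha}.\tag{9}$$

*Proof.* Fix $\alpha'\in(\alpha_0,\alpha)$. Decompose $f$ into spectral blocks $f_k$ of the covariance operator $C_\nu$, with eigenvalues of order $2^{-k}$. The second bound of Lemma 6.2 gives $\sup_Xf_k^2\lesssim2^{k\alpha_0}\|f_k\|_X^2$. Summing over $k$ shows that the power space $[H]_\nu^{\alpha'}$ embeds into $L_\infty(\nu)$, which is condition (EMB) of [FS].

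Under this condition, [FS, Lemma 6.9] states that for $\tau\ge1$, with probability at least $1-2e^{-\tau}$,
$$\bigl\|(C_\nu+\lambda)^{-1/2}(C_\nu-C_D)(C_\nu+\lambda)^{-1/2}\bigr\|\lesssim\xi+\sqrt\xi,\qquad \xi:=\frac{\tau\log(e/\lambda)}{n\lambda^{\alpha'}}.$$
Take $\lambda=n^{-1/\alpha}$ and $\tau=n^c$ with $c<1-\alpha'/\alpha$. The norm is then at most $1/2$ for large $n$, and it only decreases when $\lambda$ grows. ∎

Outside this event we still have $\mathcal E_X\lesssim\lambda^{-1}\mathcal E_D$. The conditional bounds below are then at most polynomial in $n$, so the exceptional event contributes negligibly to the expectation. We argue under (9).

*Proof of Theorem 3.1.* Put $h:=h_\lambda$. A Fourier cutoff at frequency $1/h$ gives $f_P^*=f_0+f_1$ with
$$\|f_0\|_r\lesssim h^{s-r},\qquad\|f_1\|_0\lesssim h^s,\qquad\|f_1\|_t\lesssim h^{s-t},\qquad\sup|f_1|\lesssim1 .$$
By (2), $\mathbb E\,\mathcal E_D(Lf_P^*-f_0)\lesssim h^{2s}$. Lemma 6.2 and (9) bound the expected squared bias by $C(w_\lambda^{-2t}h^{2s}+h^{2(s-t)})\lesssim\lambda^b$.

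For the variance, write $JL=J(C_D+\lambda)^{-1/2}M$ with $M:=(C_D+\lambda)^{-1/2}S^*$. Then $\|M\|\le1$. Concavity of the trace functional and Corollary 6.4 give
$$\mathbb E\|M\|_{\rm HS}^2\le\operatorname{tr}C_\nu(C_\nu+\lambda)^{-1}\lesssim N:=\lceil h^{-d}\rceil .$$
By (9),
$$\|JL\|_{\rm HS}^2\lesssim\sum_{j\le N}\tau_j(\lambda)+\tau_N(\lambda)\|M\|_{\rm HS}^2,$$
so it remains to bound $\sum_{j\le N}\tau_j(\lambda)$.

If (8) holds, then $j\tau_j(\lambda)\lesssim w^{a-2t}\ell(w)^{-d}\log(e/\lambda)$. For fixed $\lambda$ this is a power of $w$, and is largest at an endpoint of $[w_\lambda,h_\lambda]$. Thus, for all $j$,
$$\tau_j(\lambda)\lesssim h^{-2t}+\frac{\log(e/\lambda)}j\bigl(\lambda^{-v_1}+h^a\lambda^{-v_0}\bigr).$$
Sum over $j\le N$ and use $h^a\log^2(e/\lambda)\lesssim1$. ∎

*Proof of the upper bound in Theorem 3.4.* Take $r=s$ and $\alpha=1$. Put $\lambda_k:=2^k/n$ for $0\le k\le K:=\lfloor\log_2n\rfloor$. For each $i\le k$, take the first $2^i-1$ left singular vectors of $J(C_X+\lambda_i)^{-1/2}$, and let $\Pi_k$ be the orthogonal projection in $W_t(X)$ onto the span of all these vectors. The projections are deterministic and nested, $\Pi_0=0$, and $\operatorname{rank}\Pi_k\le2^{k+1}$. Define
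$$f_D:=\sum_{k<K}(\Pi_{k+1}-\Pi_k)Jf_{D,\lambda_k}.$$

Let $T_k:=J(C_D+\lambda_k)^{-1/2}$. By (9), $\|(I-\Pi_k)T_k\|^2\lesssim\tau_{2^k}(\lambda_k)$. With noise vector $\epsilon$,
$$J(f_{D,\lambda_k}-f_P^*)=T_k\bigl((C_D+\lambda_k)^{-1/2}S^*\epsilon-\lambda_k(C_D+\lambda_k)^{-1/2}f_P^*\bigr).$$
Hence the squared error in block $k$ has conditional expectation at most
$$C\tau_{2^k}(\lambda_k)\bigl(2^{k+2}\sigma^2/n+\lambda_kB^2\bigr).$$
The remainder is $(I-\Pi_K)T_K(C_D+\lambda_K)^{1/2}f_P^*$. It satisfies the same bound with $k=K$, since $\|C_D\|\lesssim1\lesssim\lambda_K$. By orthogonality, the total is at most $C\sum_{k\le K}\lambda_k\tau_{2^k}(\lambda_k)$.

Write $j=2^k$ and $\lambda=j/n$, and apply Corollary 6.4. For $j\ge n^{d/(2s+d)}$, the bound $j^{-2(s-t)/d}$ sums to $O(n^{-\rho_0})$. For smaller $j$, the first alternative gives $\lambda^{1-t/s}$, which also sums to $O(n^{-\rho_0})$.

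In the remaining case (8), write $\ell(w)=w^\theta$ with $a\le\theta\le1$. Then
$$\lambda\tau_j(\lambda)\lesssim w^{1+\theta(2s-2t-1)},\qquad w^{2t+1-a+\theta(2s-2t-1+d)}\lesssim\frac{\log n}n .$$
The ratio of these two exponents is monotone in $\theta$. It equals $\rho_1<1$ at $\theta=a$, and it equals $\frac{2(s-t)}{2s+d-a}>\rho_0$ at $\theta=1$. There are $O(\log n)$ such terms, and the claim follows. ∎

### 6.3 Lower Rates

Let $a<1$. From now on the inputs are uniform on $X$ and the noise is $\mathcal N(0,\sigma^2)$.

**The domain.** For each level $j\ge j_0$, where $j_0$ is large, put
$$\ell:=2^{-j},\qquad w:=\ell^{1/a},\qquad\omega:=w/\ell,$$
and let $\eta$ be the power of two closest to $\omega^{(2t+1)/(2r)}$. Then $\eta\to0$ and $\omega/\eta\to0$ as $j\to\infty$, and $(\eta\ell)^{2r}\asymp w^{2r_a}$.

For each level, reserve $1+\lceil2^j/j^2\rceil$ intervals of length $2\ell$. All these intervals fit disjointly into $(1/4,3/4)$. To an interval with midpoint $\xi$ we attach a set $\Sigma\subseteq\mathbb R^{d-1}$ and the function
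$$\bigl(2\ell-\operatorname{dist}_\infty(x',\Sigma)^a\bigr)_+ .$$
Let $\psi$ be the supremum of these functions, and let $X:=X_\psi$. The function $\psi$ has Hölder constant at most one. On all but one interval of each level we take $\Sigma=\{x_1=\xi\}$, which gives a *plain ridge*. For $d=2$ we do so on all intervals.

For $d\ge3$, the remaining interval carries a *ribbed ridge*. For an integer $m\ge t$, let $k:=d-2$ if $m=t$, and $k:=d-3$ otherwise. For $0\le\theta\le k$ put
$$q:=m+\frac{d-1-\theta}2 .$$
These values fill $[t+\frac12,t+\frac{d-1}2]$ and the intervals $[m+1,m+\frac{d-1}2]$, $m>t$. The gaps have length $\delta_d$. We can therefore fix $m$ and $\theta$ with
$$\max\{t+\tfrac12,\ r-\delta_d-\varepsilon\}<q<r.\tag{10}$$

Use the coordinates $z=(x-x_0)/\ell$ with $x_0=(\xi,\frac12,\dots,\frac12,0)$. Define the grid
$$Z:=\{0\}^{d-1-k}\times\bigl(4\eta^{\theta/k}\mathbb Z^k\cap[0,\tfrac14]^k\bigr),$$
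with $Z=\{0\}$ if $k=0$. It has $\asymp\eta^{-\theta}$ points, which are $4\eta$-separated. Let $\Sigma$ be the union of $\{z_1=0\}$ and the cubes $c+[-\eta/2,\eta/2]^{d-1}$, $c\in Z$.

Inside the window $Q_0:=(-1,1)^{d-1}\times(0,1)$, the domain contains the *sheet* $\{|z_1|<\omega\}$ and the *ribs* $\{|z'-c|_\infty<\eta/2\}$. It is contained in the union of $\{|z_1|<2^{1/a}\omega\}$ and the sets $\{|z'-c|_\infty<\eta\}$. The same description, without ribs, holds in windows along a plain ridge.

**Test functions.** Fix $\chi\in C_c^\infty(Q_0)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]^{d-1}\times[\frac14,\frac34]$.

**Lemma 6.6.** *For all small $w$ and $h$ there are subspaces $E_w,E_h'\subseteq C_c^\infty(\mathbb R^d)$ with*
$$\dim E_w\asymp\frac{w^{-a(d-1)}}{\log^2(1/w)},\qquad\dim E_h'\asymp h^{-d},$$
*such that the functions in $E_h'$ are supported in $X_0$ and, for $p\in\{r,s\}$,*
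$$\begin{aligned}\|g\|_{W_t(X)}&\gtrsim w^{-t}\|g\|_X,&\|g\|_p&\lesssim w^{-p_a}\|g\|_X,&&g\in E_w,\\ \|g\|_{W_t(X_0)}&\gtrsim h^{-t}\|g\|_X,&\|g\|_p&\lesssim h^{-p}\|g\|_X,&&g\in E_h'.\end{aligned}$$

*Proof.* Up to a constant factor, $w$ belongs to some level $j$. Place copies of $z_1^t\chi(z)$ in $\asymp\ell^{1-d}/j^2$ disjoint windows along the plain ridges of that level. A linear combination $g$ with coefficient vector $c$ satisfies
$$\|g\|_X^2\asymp\ell^d\omega^{2t+1}|c|^2,\qquad\|\partial_1^tg\|_X^2\gtrsim\ell^{d-2t}\omega|c|^2,\qquad\|g\|_p^2\lesssim\ell^{d-2p}|c|^2 .$$
The last bound holds for integer $p$ because the supports are disjoint, and for other $p$ by interpolation. This gives $E_w$. For $E_h'$, place disjoint copies of scale $h$ inside the base. ∎

*Proof of the lower bound in Theorem 3.4.* Choose $w$ with $w^{2s_a+a(d-1)}=1/(n\log^2n)$. Then $N:=\dim E_w\asymp nw^{2s_a}$. Let $g_1,\dots,g_N$ be an $L_2(X)$-orthonormal basis of $E_w$, and consider the targets $cn^{-1/2}\sum_i\zeta_ig_i$ with $\zeta\in\{0,1\}^N$. For small $c>0$ they satisfy (SRC), and the Kullback–Leibler divergences between the laws of $D$ are $O(c^2N)$.

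The Gilbert–Varshamov bound provides $2^{N/8}$ of these targets with pairwise Hamming distances at least $N/8$. Their squared $W_t(X)$-distances are $\gtrsim c^2w^{-2t}N/n$. For small $c$, Fano's method [T, Lemma 2.9 and Theorem 2.5] gives the lower bound $w^{2(s_a-t)}=(n\log^2n)^{-\rho_1}$, up to a constant. The same argument with $E_h'$ and $h=n^{-1/(2s+d)}$ gives $n^{-\rho_0}$. ∎

To treat small regularization parameters, we need a version of (9) for the thick parts of $X$.

**Lemma 6.7.** *Fix $\alpha>d/(2r)$ and let $n^{-1/\alpha}\le\lambda\le1$. Let $Y\subseteq X$ be a union of disjoint cubes of side $h\asymp h_\lambda$. For large $n$, with probability at least $7/8$, all $f\in H$ satisfy*
$$\mathcal E_Y(f)\lesssim\mathcal E_D(f)\qquad\text{and}\qquad\|f\mathbf 1_Y\|_D^2\lesssim\mathcal E_Y(f).$$

*Proof.* Divide each cube $Q$ into $M^d$ equal subcubes, where $M$ is a large constant. Since $nh^d$ grows at least polynomially, Chernoff's inequality and a union bound show that, with the stated probability, every subcube contains between half and twice its expected number of inputs. The Hölder bound of Lemma A.1 then gives
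$$\|f\|_Q^2\le C\|f\mathbf 1_Q\|_D^2+CM^{-2\delta}\bigl(\|f\|_Q^2+h^{2r}|f|_{r,Q}^2\bigr),$$
with $C$ independent of $M$. Absorb $\|f\|_Q^2$ on the left and sum over $Q$. The second claim follows from $\|f\mathbf 1_Q\|_D^2\lesssim h^d\sup_Qf^2$ and Lemma A.1. ∎

**Lemma 6.8 (Extrapolation from the Ribs).** *Let $d\ge3$ and $\alpha>d/(2r)$. For large $n$ and small $\lambda\ge n^{-1/\alpha}$ there is an $f$ with $\|f\|_s\le B$ such that, with probability at least $1/2$,*
$$\|Lf-f\|_{W_t(X)}^2\gtrsim\lambda^{b_d+\varepsilon}.$$

*Proof.* Use the ribbed ridge of a level with $w\asymp w_\lambda$, so that $\eta\ell\asymp h_\lambda$.

*Step 1: the target.* Fix $\phi\in C_c^\infty((-2,2)^{d-1})$ with $0\le\phi\le1$ and $\phi=1$ on $[-1,1]^{d-1}$. Put
$$F:=z_1^tz_2^{m-t}\chi(z),\qquad f_0:=F\sum_{c\in Z}\phi\Bigl(\frac{z'-c}\eta\Bigr).$$
The support of $f_0$ has $z$-measure $O(\eta^{2(q-m)})$. On it $|z_1|\le2\eta$, and also $|z_2|\le2\eta$ if $m>t$. The $z$-derivatives of $f_0$ of order $i$ are therefore $O(\eta^{m-i})$. By interpolation and scaling, in the variable $x$,
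$$\|f_0\|_s^2\lesssim\ell^{d-2s}\eta^{2(q-s)}.\tag{11}$$

*Step 2: the fit is close to $F$ on the ribs.* On $X$, the difference $F-f_0$ is supported in $\{|z_1|\le2^{1/a}\omega\}$, where it is $O(\omega^t)$. Hence
$$\|F-f_0\|_X^2+\lambda\|F\|_H^2\lesssim\ell^d\omega^{2t+1}+\lambda\ell^{d-2r}\asymp\ell^d\eta^{2r}.$$
Let $g:=Lf_0$. By (2) and Markov's inequality, $\mathcal E_D(g-F)\lesssim\ell^d\eta^{2r}$ with probability at least $3/4$.

Let $Y_1$ be the part of the ribs with $\frac14<z_d<\frac34$, and apply Lemma 6.7 to $Y:=X_0\cup Y_1$. With probability at least $1/2$ we obtain, *in the variable $z$*, which we use until the end of Step 4,
$$\|g-F\|_Y\lesssim\eta^r,\qquad|g-F|_{r,\mathbb R^d}\lesssim1.\tag{12}$$
The set $Y$ contains the lower half of $(-1,1)^d$. Therefore $\|g\|_{H^r((-1,1)^d)}\lesssim1$ by Lemma A.1.

*Step 3: a derivative on the ribs.* Fix $|y|<\omega$, and let $\mu$ be the uniform probability measure on the section $Y_1\cap\{z_1=y\}$. This section has $(d-1)$-dimensional measure $\asymp\eta^{2(q-m)-1}$. On $Y_1$ we have $\partial_1^t\partial_2^{m-t}F=t!\,(m-t)!$. Apply the trace bound of Lemma A.1 on each cube of $Y_1$, which is allowed since $r>q\ge m+\frac12$. By (12),
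$$\int\bigl|\partial_1^t\partial_2^{m-t}(g-F)\bigr|^2d\mu\lesssim\eta^{2(r-q)}.$$
Let $\zeta$ be a fixed smooth cutoff supported in the cross-section of $Q_0$ and equal to one near $[-\frac12,\frac12]^{d-2}\times[\frac14,\frac34]$. Put $v:=\zeta\,\partial_1^tg(y,\cdot)$. For small $\lambda$ we conclude that
$$\int\partial_2^{m-t}v\,d\mu\ge\tfrac12.\tag{13}$$

*Step 4: a derivative on the sheet.* Every ball of radius $\varrho\le1$ has $\mu$-measure $O(\varrho^{\theta+1})$. Indeed, its measure is $O(\varrho^{d-1}\eta^{\theta+2-d})$ for $\varrho\le\eta$, and $O(\varrho(\eta^\theta+\varrho^k))$ for $\varrho\ge\eta$.

Fix $\kappa$ with $q-m-\frac12<\kappa<r-m-\frac12$. Lemma A.3 gives $\|\mu\|_{H^{-\kappa}(\mathbb R^{d-1})}\lesssim1$, so (13) implies $\|v\|_{H^{\kappa+m-t}}\gtrsim1$. On the other hand, $\|v\|_{H^{r-t-1/2}}\lesssim1$ by Step 2 and the trace theorem. Since $\kappa+m-t<r-t-\frac12$, interpolation gives $\|v\|_{L_2}\gtrsim1$.

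Integrating over $|y|<\omega$, we find that $\partial_1^tg$ has squared $L_2$-norm $\gtrsim\omega$ on the sheet. For $\partial_1^tf_0$ the same quantity is $O(\omega\eta^{2(q-t)-1})$, which is $o(\omega)$ by (10).

*Step 5: normalization.* In the variable $x$, we have shown $\|Lf_0-f_0\|_{W_t(X)}^2\gtrsim\ell^{d-2t}\omega$. Put $f:=Bf_0/\|f_0\|_s$. By (11),
$$\|Lf-f\|_{W_t(X)}^2\gtrsim\ell^{2(s-t)}\omega\eta^{2(s-q)}\asymp h_\lambda^{2s}w_\lambda^{-2t}\eta^{2(r-q)}=\lambda^b\eta^{2(r-q)}.$$
Since $\eta^2\asymp\lambda^{1/r-a/r_a}$ and $0<1/r-a/r_a<1$, the claim follows from (10). ∎

*Proof of Theorem 3.2.* Equality holds in (3), so we may bound the bias and the variance separately.

*Large $\lambda$.* Suppose that $\lambda$ exceeds a fixed positive constant. Let $f\ne0$ represent the functional $g\mapsto\int g\,d\nu$ on $H$. Then
$$\int(f-Lf)\,d\nu=\langle\lambda(C_D+\lambda)^{-1}f,f\rangle_H\gtrsim1 .$$
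A fixed multiple of $f$ satisfies (SRC), so $R_n(\lambda)\gtrsim1$. This proves (iii), and we may now assume that $\lambda$ is small.

*Variance.* If $\|JLg\|\ge\gamma\|g\|_D$ and $JLg\ne0$ for all non-zero $g$ in a subspace $E$, then $\|JL\|_{\rm HS}^2\ge\gamma^2\dim E$. Take $E=E_w$ with $w=Aw_\lambda$, where $A$ is a large constant. Under (9), inequality (2) and Lemmas 6.2 and 6.6 give
$$\|g-Lg\|_{W_t(X)}\lesssim w_\lambda^{-t}\lambda^{1/2}\|g\|_H\lesssim A^{t-r_a}w^{-t}\|g\|_X .$$
Since $r_a>t$, for large $A$ we get $\|JLg\|\gtrsim w^{-t}\|g\|_X$. Moreover, $\|g\|_D^2\lesssim\mathcal E_X(g)\lesssim\|g\|_X^2$. This yields the term with $v_1$.

Repeat the argument on the base, with $E'_{Ah_\lambda}$ and with Lemma 6.2 for $a=1$. Lemma 6.7 replaces (9). This yields the term $\lambda^{-v_0}/n$ for $\lambda\ge n^{-1/\alpha}$, where any fixed $\alpha>d/(2r)$ is allowed. By monotonicity of the variance, both bounds persist for smaller regularization parameters.

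*Bias for $r=s$.* Take $w=w_\lambda/A$ and $g\in E_w$ with $\|g\|_s=B$. By Markov's inequality, $\|g\|_D\lesssim\|g\|_X$ with probability at least $3/4$. Inequality (2) gives $\mathcal E_D(Lg)\le\|g\|_D^2$. Under (9), Lemma 6.2 then yields
$$\|Lg\|_{W_t(X)}\lesssim A^{-t}w^{-t}\|g\|_X .$$
For large $A$ this is at most $\frac12\|g\|_{W_t(X)}$. The squared bias is thus $\gtrsim w^{2(s_a-t)}\asymp\lambda^b$.

Together with Lemma 6.8, these estimates prove (i). For (ii), use Lemma 6.8 and the variance bound on the base with $\alpha=(d+t)/(2r)$. At $\lambda=n^{-1/\alpha}$ the variance is already $\gtrsim n^{t/(d+t)}$, and monotonicity covers all smaller $\lambda$. ∎

*Proof of Corollary 3.3.* For $a<1$ we have $r_a<r$, so $b+\varepsilon<(s-t)/r$ for small $\varepsilon$. Hence $\lambda^{b+\varepsilon}+\lambda^{-v_0}/n\gtrsim n^{-\rho}$ on $(0,1]$ for some $\rho<\rho_0$. For $d\ge5$, part (i) follows from Theorem 3.2(ii) and (iii). For $r=s$, use Theorem 3.2(i) with $\alpha=1$ instead. When $\lambda<1/n$ it gives the bound $n^{v_0-1}$, and $1-v_0<\rho_0$.

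Finally,
$$rr_ab=(as-t)r+s(1-a)(t+\tfrac12),$$
and the same identity holds for $b_d$ with $s+\delta_d$ in place of the last factor $s$. Thus $b>0$ if $a\ge t/s$, and Theorem 3.1 with $\lambda_n=n^{-c}$ for small $c>0$ gives (ii). Condition (4) says that $b_d<0$, and Theorem 3.2 with $\varepsilon<-b_d$ gives (iii). ∎

## A Auxiliary Results

The first lemma consists of the Sobolev embedding, trace, and extension theorems and the Bramble–Hilbert lemma, rescaled from the unit cube; see [AF] and [DS].

**Lemma A.1.** *Let $Q$ be a cube of side $\ell$ in any dimension $d$, let $p>0$, and put $[f]:=\|f\|_Q+\ell^p|f|_{p,Q}$.*

1. *If $|\beta|\le p$, then $\ell^{|\beta|}\|\partial^\beta f\|_Q\lesssim[f]$.*
2. *If $|\beta|+\frac12<p$, then $\ell^{|\beta|+1/2}\|\partial^\beta f\|_{L_2(Q\cap\{x_1=y\})}\lesssim[f]$, uniformly in $y$.*
3. *If $p>d/2$, then $\ell^{d/2}\sup_Q|f|\lesssim[f]$, and $\ell^{d/2}|f(x)-f(z)|\lesssim(|x-z|/\ell)^\delta[f]$ on $Q$ for some $\delta>0$.*
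4. *If $f$ is $L_2(Q)$-orthogonal to all polynomials of degree less than $p$, then $[f]\lesssim\ell^p|f|_{p,Q}$.*
5. *For fixed $Q$, the function $f$ has an extension to $\mathbb R^d$ with $\|f\|_p\lesssim[f]$. Here $\|f\|_Q$ may be replaced by the $L_2$-norm on any fixed sub-box.*

**Lemma A.2 (Sublevel Sets, [CCW]).** *If $f\in C^t(I)$ and $|f^{(t)}|\ge\theta>0$ on an interval $I$, then $\{x\in I:|f(x)|\le\delta\}$ has measure at most $C_t(\delta/\theta)^{1/t}$.*

**Lemma A.3.** *Let $0<\vartheta\le k$, and let $\mu$ be a probability measure on $\mathbb R^k$ that gives mass $O(\varrho^\vartheta)$ to every ball of radius $\varrho$. Then $\|\mu\|_{H^{-\kappa}}\lesssim1$ for $\kappa>(k-\vartheta)/2$.*

*Proof.* The $j$-th Littlewood–Paley piece of $\mu$ has $L_1$-norm $O(1)$ and $L_\infty$-norm $O(2^{j(k-\vartheta)})$. Its squared $L_2$-norm is therefore $O(2^{j(k-\vartheta)})$. Multiply by $2^{-2j\kappa}$ and sum. ∎

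## References

[AF] R. Adams and J. Fournier. *Sobolev Spaces*, 2nd ed. Academic Press, 2003.

[BK] K. Bertin and N. Klutchnikoff. A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

[BS] M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 1967.

[CCW] A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999.

[CHM] S. Chandler-Wilde, D. Hewett, and A. Moiola. Interpolation of Hilbert and Sobolev spaces: quantitative estimates and counterexamples. *Mathematika* 61, 2015.

[CT] L. Cavalier and A. Tsybakov. Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields* 123, 2002.

[DS] T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.

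[FS] S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.* 21, 2020. Statement numbers refer to arXiv:1702.07254.

[G] S. Gaïffas. Convergence rates for pointwise curve estimation with a degenerate design. arXiv:math/0410354.

[HL] Y. Hou and Y. Li. Kernel ridge regression over Hölder classes: function and derivative losses. arXiv:2607.26065.

[JCO] K.-S. Jun, A. Cutkosky, and F. Orabona. Kernel truncated randomized ridge regression: optimal rates and low noise acceleration. arXiv:1905.10680.

[LL] Z. Liu and M. Li. On the estimation of derivatives using plug-in kernel ridge regression estimators. *J. Mach. Learn. Res.* 24, 2023.

[NS] Yu. Netrusov and Yu. Safarov. Weyl asymptotic formula for the Laplacian on domains with rough boundaries. *Comm. Math. Phys.* 253, 2005.

[NWW] F. Narcowich, J. Ward, and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74, 2005.

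[St] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.

[T] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Y] Y. Yang. Sobolev norm inconsistency of kernel interpolation. arXiv:2504.20617.

[ZLL] H. Zhang, Y. Li, and Q. Lin. On the optimality of misspecified spectral algorithms. arXiv:2303.14942.
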